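\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Spectral PMW Mechanism with Near-Optimal Update Complexity on Every Query Workload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private Multiplicative Weights (PMW) answers adaptive linear queries to accuracy $\alpha$ with $O(H/\alpha^2)$ updates, where $H$ is the relative entropy between the data and a public prior. Benstaali, Louafi, and Bessah recently proved a weighted energy bound that lowers this count to $O(H/\alpha)$ if a Bernstein-type condition holds on every updated round. We introduce PMW-Spectral, a polynomial-time mechanism that satisfies the same energy bound and, with no such condition, makes $O(d\,(H+\log(\ee/(\alpha^2d))))$ updates. Here $d\leq1/\alpha^2$ is an effective dimension of the queries actually asked, and the update rule does not need to know it. The count is $O((1+H)/\alpha)$ for intervals and for workloads of bounded factorization norm, $O((1+H)\alpha^{-2V/(V+1)})$ for VC dimension $V$, and logarithmic in $1/\alpha$ for bounded rank. The bound is tight up to a constant as a function of $d$, $H$, and $\alpha$. On every individual workload it is within a logarithmic factor of the number of measurements needed by a scheme that knows the queries in advance and measures without noise.
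\end{abstract}

\section{Introduction}

A statistical agency that opens a confidential survey to researchers seldom knows their questions ahead of time. The questions are nevertheless related to one another: a researcher may move an age threshold, refine a region, or recombine a few attributes. Under differential privacy (DP), each fresh measurement of the data has a cost, so the agency would like to use these relations to take few measurements.

Private Multiplicative Weights (PMW)~\cite{hr} answers from a public hypothesis distribution and measures a query only if a private test finds the hypothesis inaccurate. Let $p$ be the empirical distribution, let $r$ be a public prior, and put $H=\KL(p\Vert r)$. For target accuracy $\alpha$, PMW takes $O(H/\alpha^2)$ measurements, each followed by an update.

Benstaali, Louafi, and Bessah~\cite{blb} set out to minimize this number. Their mechanism, PMW-Bernstein, adapts the step size to the error $e_j$ of the $j$-th measured query and to its variance $v_j$ under the hypothesis. For accurate measurements, their main theorem is the weighted energy bound
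\begin{equation}\label{eq:old}
\sum_j\frac{e_j^2}{v_j+e_j}\leq\frac83H .
\end{equation}
It gives $O((B+1)H/\alpha)$ updates if $v_j\leq Be_j$ for all $j$.

This condition depends on the trajectory of the mechanism. A single counting query with hypothesis answer near $1/2$ and error near $\alpha$ forces $B=\Omega(1/\alpha)$. Moreover, the variance of one query does not reflect how much of that query has already been measured. We show that PMW-Bernstein can need $\Omega(1/\alpha^2)$ updates on a universe of three points.

We replace the variance by a spectral quantity, the effective dimension $d_\alpha(\calQ)$ of the set $\calQ$ of queries asked, and design an update that adapts to it. Our contributions are the following.
\begin{enumerate}
\item We give a polynomial-time update rule that uses one noisy scalar measurement per update, needs no information about $\calQ$ or $H$, and satisfies \eqref{eq:old} (Theorem~\ref{thm:energy}).
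\item We prove a spectral energy bound (Theorem~\ref{thm:main}). It implies that the number of updates is
$$
O\Big(d\,\Big(H+\log\frac{\ee}{\alpha^2d}\Big)\Big),\qquad d=d_\alpha(\calQ),
$$
for every adaptive query sequence. Neither the length of the sequence nor the size of the universe appears explicitly.
\item We prove that every workload requires $\Omega(d_\alpha(\calQ))-1$ measurements, even from a non-private scheme that is given the queries in advance (Theorem~\ref{thm:lower}). The effective dimension therefore determines the update complexity of each workload up to one logarithmic factor. Both terms of the upper bound are necessary (Proposition~\ref{prop:tight}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:framework} describes the mechanism, Section~\ref{sec:privacy} proves its privacy, and Section~\ref{sec:potential} proves the update bounds. Section~\ref{sec:optimal} contains the lower bounds. Section~\ref{sec:tradeoff} treats database size and running time, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} close the paper.

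\section{Related Work}\label{sec:related}

We group earlier results by whether they adapt to the workload, and then list the sources of our techniques. Throughout, $N$ is the size of the universe.

\subsection{Iterative private data release}

The median mechanism~\cite{rr} and PMW~\cite{hr} both combine private screening with a learner that makes few mistakes. Gupta, Roth, and Ullman~\cite{gru} abstracted this design as an iterative database construction, and our update rule is one such construction. Private Entropy Projection~\cite{pep} refits the hypothesis to earlier measurements, an idea that we use in a different form. PMW-Bernstein~\cite{blb} is our starting point. Recent work on the optimal worst-case error under pure DP~\cite{fitz,zou} addresses a different objective.

\subsection{Workload-adaptive mechanisms}

Spectral quantities and discrepancy govern the error of offline query release~\cite{ntz}. Nikolov, Tang, and Ullman~\cite{ntu} obtained error close to the factorization norm $\gamma_2$ for oblivious online queries, and Nikolov and Tang~\cite{nt} extended this to adaptive queries.

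The closest result on the number of updates is the small-dataset mechanism of~\cite{ntu}, for Boolean queries. It uses hereditary discrepancy to approximate the database by a surrogate of $s$ records and runs the median mechanism over the $N^s$ candidates. This approach gives $O(s\log N)$ updates, so it already improves on $1/\alpha^2$ for structured workloads, but it searches an exponentially large set. Section~\ref{sec:discussion} shows that $d_\alpha(\calQ)=O(s)$ and that our count can be exponentially smaller.

\subsection{Second-order learning and other tools}

Entropy projections go back to Csisz\'ar~\cite{csiszar}. A quadratic memory of past mistakes, analyzed through a log-determinant, underlies the second-order Perceptron~\cite{ccg}, and discounted versions appear in~\cite{rvc}. Effective dimension for a fixed measure is standard in kernel regression~\cite{zhang}. Our anchor vector is a play operator from the theory of hysteresis~\cite{bs}, and it resembles the lazily maintained weights of interior-point methods~\cite{cls}. The lower bound combines volume sampling~\cite{drvw} with the Gaussian method for adaptive linear information~\cite{heinrich}.

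\subsection{Synthesis of Existing Approaches}

Table~\ref{tab:compare} compares the update bounds. The obstacle to a second-order analysis of PMW is that the local geometry of relative entropy changes with the hypothesis. The main new step is to charge this change to the entropy potential at only a constant-factor cost (Lemma~\ref{lem:progress}).

\begin{table}[h]
\caption{Update bounds. Here $d=\max\{1,d_\alpha(\calQ)\}$ and $s$ is the surrogate size.}
\label{tab:compare}
\centering
\begin{tabular}{llcc}
\toprule
Approach & Updates & Condition on the run & Polynomial time\\
\midrule
PMW~\cite{hr} & $O(H/\alpha^2)$ & none & $\checkmark$\\
PMW-Bernstein~\cite{blb} & $O((B+1)H/\alpha)$ & $v_j\leq Be_j$ & $\checkmark$\\
Median mechanism on surrogates~\cite{rr,ntu} & $O(s\log N)$ & none & $\times$\\
\textbf{PMW-Spectral} & $O(d\,(H+\log(\ee/(\alpha^2d))))$ & none & $\checkmark$\\
\bottomrule
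\end{tabular}
\end{table}

\section{Preliminaries and Notations}\label{sec:prelim}

Let $\calX$ be a universe of size $N\geq2$, and let $\Delta(\calX)$ be its probability simplex. A database $D\in\calX^n$ has empirical distribution $p\in\Delta(\calX)$. A query is a function $q:\calX\to[0,1]$, and its answer is $\ip{q}{p}=\sum_xq(x)p(x)$. Replacing one record changes this answer by at most $1/n$. A workload is a finite set of queries. Logarithms are natural, and all implied constants are absolute.

\begin{definition}[Differential privacy]
An interactive mechanism is $(\varepsilon,\delta)$-DP if, for every analyst, all $D,D'$ differing in one record, and every set $E$ of transcripts, $\Pr_D[E]\leq\ee^\varepsilon\Pr_{D'}[E]+\delta$.
\end{definition}

For vectors $u\geq0$ and $w>0$, not necessarily normalized, we write
$$
\KL(u\Vert w)=\sum_x\Big(u(x)\log\frac{u(x)}{w(x)}-u(x)+w(x)\Big).
$$
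Each summand has second derivative $1/u(x)$ in $u(x)$, so Taylor's formula at $w(x)$ gives
\begin{equation}\label{eq:taylor}
\KL(u\Vert w)\geq\sum_x\frac{(u(x)-w(x))^2}{2\max\{u(x),w(x)\}} .
\end{equation}

\begin{definition}[Effective dimension]
For nonnegative weights $\pi$ on a workload $\calQ$ and $\nu$ on $\calX$, let $A(\pi,\nu)$ be the matrix with entries $\sqrt{\pi(q)\nu(x)}\,q(x)$, and let $\sigma_1\geq\sigma_2\geq\cdots$ be its singular values. For $\rho>0$, define
$$
d_\rho(\calQ)=\max_{\pi\in\Delta(\calQ),\ \nu\in\Delta(\calX)}\ \sum_i\frac{\sigma_i^2}{\sigma_i^2+\rho^2}.
$$
\end{definition}

Recall that $\gamma_2(\calQ)$ is the least value of $\max_q\|a_q\|_2\max_x\|b_x\|_2$ over all representations $q(x)=\ip{a_q}{b_x}$.

\begin{proposition}[Bounds on the effective dimension]\label{prop:dim}
For every workload and every $\rho>0$, the following hold.
\begin{enumerate}
\item[(a)] $d_\rho\leq\rho^{-2}$, and $d_\rho/L^2\leq d_{L\rho}\leq d_\rho$ for $L\geq1$.
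\item[(b)] Suppose that for each $\nu\in\Delta(\calX)$, all queries lie within squared $L_2(\nu)$-distance $\eta$ of a common subspace of dimension at most $R$. Then $d_\rho\leq R+\eta/\rho^2$. In particular, $d_\rho\leq\operatorname{rank}\calQ$.
\item[(c)] $d_\rho\leq\gamma_2(\calQ)/(2\rho)$.
\item[(d)] If the queries are Boolean and have VC dimension at most $V$, where $V\geq1$, then $d_\rho\leq31\rho^{-2V/(V+1)}$.
\item[(e)] If all queries have total variation at most $2$ along a common ordering of $\calX$, then $d_\rho\leq9/\rho$. This covers intervals, monotone queries, and unimodal queries.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We have $\sum_i\sigma_i^2=\sum_{q,x}\pi(q)\nu(x)q(x)^2\leq1$. The other two inequalities hold term by term.

(b) The matrix $A(\pi,\nu)$ is within squared Frobenius distance $\eta$ of a matrix of rank at most $R$. Hence $\sum_{i>R}\sigma_i^2\leq\eta$.

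(c) A representation $q(x)=\ip{a_q}{b_x}$ writes $A(\pi,\nu)$ as a product of two matrices whose Frobenius norms are at most $\max_q\|a_q\|_2$ and $\max_x\|b_x\|_2$. Hence $\sum_i\sigma_i\leq\gamma_2(\calQ)$. Now use $\sigma^2/(\sigma^2+\rho^2)\leq\sigma/(2\rho)$.

(d) Put $\eta=4\ee^2\rho^{2/(V+1)}$, so that $\eta/\rho^2\leq30\rho^{-2V/(V+1)}$. If $\eta>1$, use (a). Otherwise, Haussler's theorem~\cite{haussler} gives an $\eta$-cover of $\calQ$ in $L_1(\nu)$ by at most $\ee(V+1)(2\ee/\eta)^V\leq\rho^{-2V/(V+1)}$ of its members. For Boolean functions, the $L_1$-distance equals the squared $L_2$-distance, so (b) applies to the span of the cover.

(e) By (a), we may assume $\rho\leq1$. Let $R=\lceil1/\rho\rceil$. For $i=1,\ldots,R$, mark the first point at which the cumulative $\nu$-mass reaches $i/R$. The marked points and the gaps around them form at most $2R+1$ blocks, and each gap has mass at most $1/R$. The oscillations of a query on the gaps sum to at most $2$, so its squared distance from the block-constant functions is at most $4/R$. Apply (b).
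\end{proof}

\section{Problem Statement}\label{sec:problem}

An analyst submits queries $q_1,\ldots,q_k$, each of which may depend on the earlier answers. The mechanism must answer each within $\alpha\in(0,1]$, satisfy $(\varepsilon,\delta)$-DP, and take as few numerical measurements as possible. It starts from a public prior $r\in\Delta(\calX)$ of full support, and $H=\KL(p\Vert r)$.

We index the state by updates. Update $j\in\{1,\ldots,m\}$ is triggered by a query $f_j$, uses a measurement $y_j$ of $\ip{f_j}{p}$, and replaces the hypothesis $h_j$ by $h_{j+1}$. Put
$$
e_j=|\ip{f_j}{h_j-p}|,\qquad v_j=\Var_{h_j}(f_j).
$$
We call a run \emph{favorable} if, for every $j$,
\begin{equation}\label{eq:fav}
e_j\geq\frac\alpha2
\qquad\text{and}\qquad
|y_j-\ip{f_j}{p}|\leq\frac{\alpha}{100}.
\end{equation}
This holds whenever the privacy noise is small, whatever the queries are. The corresponding event in~\cite{blb} allows measurement error $e_j/2$. Our tighter tolerance changes the required database size by a constant factor.

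We compare the number of updates with the following benchmark.

\begin{definition}[Optimal measurement count]\label{def:opt}
A \emph{scheme} for a list of $k$ queries is a randomized procedure that knows the list and accesses an unknown $p\in\Delta(\calX)$ adaptively in two ways. It may ask up to $k$ arbitrary yes/no questions about $p$, free of charge. It may also \emph{measure} $\ip{f}{p}$ exactly, for any function $f$ of its choice. We let $\OPT_\alpha(\calQ)$ be the least $M$ such that every list from $\calQ$ has a scheme that takes at most $M$ measurements and, for every $p$, answers the whole list within $\alpha$ with probability at least $2/3$.
\end{definition}

A scheme can add noise to its own tests and measurements. The definition therefore covers every mechanism that screens each query once and then measures the difficult ones, whatever its update rule or running time.

\section{Proposed PMW-Spectral Framework}\label{sec:framework}

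The mechanism has the three usual stages, of which only the third is new. Let $C$ be the update cutoff and let $0<\varepsilon\leq1$. Set
$$
\varepsilon_0=\frac{\varepsilon}{2C}\quad\text{if }\delta=0,
\qquad
\varepsilon_0=\frac{\varepsilon}{4\sqrt{C\log(1/\delta)}}\quad\text{if }0<\delta\leq\frac1\ee .
$$

\subsection{Sparse private screening}

Each hypothesis $h_j$ has its own threshold noise $\xi_j\sim\operatorname{Lap}(2/(n\varepsilon_0))$, and each round has a test noise $\zeta_t\sim\operatorname{Lap}(4/(n\varepsilon_0))$. Round $t$ is \emph{difficult} if
\begin{equation}\label{eq:test}
|\ip{q_t}{h_j-p}|+\zeta_t\geq\frac{3\alpha}4+\xi_j .
\end{equation}
Otherwise, the mechanism releases $\ip{q_t}{h_j}$.

\subsection{Private numerical measurement}

On a difficult round, the mechanism sets $f_j=q_t$ and releases $y_j=\ip{f_j}{p}+Z_j$, where $Z_j\sim\operatorname{Lap}(1/(n\varepsilon_0))$.

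\subsection{Spectral update}

Besides the hypothesis, the state contains a \emph{gain} $G_i\geq0$ for each earlier update and a positive \emph{anchor} vector $w_j$. Initially $h_1=w_1=r$. The gains define the quadratic form
$$
S_j(z)=\frac1{4\alpha^2}\sum_{i<j}G_i\ip{f_i}{z}^2 ,\qquad z\in\mathbb R^{\calX}.
$$
For $a>0$, let $W_j(x,a)$ be the point of $[a/2,2a]$ nearest to $w_j(x)$, and put
$$
R_j(u)=\sum_x\int_{w_j(x)}^{u(x)}\log\frac{W_j(x,a)}{w_j(x)}\,\dd a .
$$
The integrand is continuous and nondecreasing in $a$, so $R_j$ is convex and continuously differentiable on positive vectors. It vanishes as long as $u$ stays within a factor $2$ of the anchor.

With $\tau=\alpha/50$, the objective and the feasible set of update $j$ are
\begin{align*}
F_j(u)&=\KL(u\Vert h_j)+S_j(u-h_j)+\tfrac18R_j(u),\\
K_j&=\big\{u\in\Delta(\calX):\ u\geq\tfrac\tau2r,\ \ |\ip{f_j}{u}-y_j|\leq\tau\big\}.
\end{align*}
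The new hypothesis is any $h_{j+1}\in K_j$ that approximately minimizes $F_j$, in the sense that
\begin{equation}\label{eq:vi}
\ip{\nabla F_j(h_{j+1})}{u-h_{j+1}}\geq-\frac{\alpha^2}{100}\qquad\text{for all }u\in K_j .
\end{equation}
The exact minimizer is one such point. The anchor and the gain are then set to
\begin{equation}\label{eq:state}
w_{j+1}(x)=W_j(x,h_{j+1}(x)),\qquad
G_j=\KL(h_{j+1}\Vert h_j)+S_j(h_{j+1}-h_j).
\end{equation}
In particular, $h_j/2\leq w_j\leq2h_j$ for all $j$.

The term $S_j$ discourages an update from disturbing the answers to earlier queries. The weight of $f_i$ is proportional to $G_i$, so that the progress of update $i$ pays for the noise in $y_i$. The term $R_j$ penalizes movement of the anchor, which will serve as a slowly changing substitute for the hypothesis. Algorithm~\ref{alg:main} assembles the three stages.

\begin{algorithm}[h]
\caption{PMW-Spectral}\label{alg:main}
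\begin{algorithmic}[1]
\STATE Set $h_1\leftarrow r$, $w_1\leftarrow r$, and $j\leftarrow1$.
\FOR{$t=1,\ldots,k$}
\IF{the test \eqref{eq:test} declares $q_t$ difficult}
\STATE Set $f_j\leftarrow q_t$ and release $y_j\leftarrow\ip{f_j}{p}+Z_j$. Stop if $K_j$ is empty.
\STATE Compute $h_{j+1}$ by \eqref{eq:vi}, and $w_{j+1},G_j$ by \eqref{eq:state}.
\STATE Stop if $j=C$. Otherwise set $j\leftarrow j+1$.
\ELSE
\STATE Release $\ip{q_t}{h_j}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Privacy Analysis}\label{sec:privacy}

\begin{theorem}[Privacy of PMW-Spectral]
Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-DP.
\end{theorem}

\begin{proof}
Include the outcomes of the tests in the transcript. The state and the stopping decisions are then functions of the transcript. For each $j$, the data are accessed through one run of AboveThreshold and one Laplace measurement, both on statistics of sensitivity $1/n$. With the stated noise scales, each is $\varepsilon_0$-DP~\cite[Theorems 3.23 and 3.6]{dr}.

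The transcript is thus an adaptive composition of at most $2C$ mechanisms that are $\varepsilon_0$-DP. Basic composition settles the case $\delta=0$. For $\delta>0$, advanced composition~\cite[Theorem 3.20]{dr} gives $(\varepsilon',\delta)$-DP with
$$
\varepsilon'=2\varepsilon_0\sqrt{C\log(1/\delta)}+2C\varepsilon_0(\ee^{\varepsilon_0}-1)\leq\frac\varepsilon2+4C\varepsilon_0^2\leq\varepsilon .
$$
\end{proof}

\section{Potential Analysis}\label{sec:potential}

Until Section~\ref{sec:calibrated}, we fix a favorable run. The arguments are deterministic, so it does not matter how the queries were chosen. We use two potentials. The first bounds the total gain and the total movement of the anchor, and the second converts these bounds into a bound on the number of updates.

\subsection{Potential Function}

Let $\bar p=(1-\tau/2)p+(\tau/2)r$. Every query has answers on $p$ and $\bar p$ that differ by at most $\tau/2$. By \eqref{eq:fav}, $\bar p\in K_j$ for all $j$, so $K_j$ is never empty. Define
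$$
\Psi_j=\KL(\bar p\Vert h_j)+S_j(\bar p-h_j)+\tfrac18\KL(\bar p\Vert w_j).
$$
Then $\Psi_j\geq0$, and convexity gives $\Psi_1=\frac98\KL(\bar p\Vert r)\leq\frac98H$. We also write
$$
b_j=|\ip{f_j}{h_{j+1}-h_j}|,\qquad \ell_j=\|w_{j+1}-w_j\|_1 .
$$
Since $h_{j+1}\in K_j$, we have $|\ip{f_j}{h_{j+1}-p}|\leq3\alpha/100$. Therefore
\begin{equation}\label{eq:b}
b_j\geq0.94\,e_j\geq0.47\,\alpha .
\end{equation}

\subsection{Potential Decrease Under Accurate Measurement}

\begin{lemma}[One-step progress]\label{lem:progress}
For every update, $\Psi_j-\Psi_{j+1}\geq0.97\,G_j+\ell_j/16$. Consequently,
\begin{equation}\label{eq:budget}
\sum_{j=1}^mG_j\leq1.16\,H,\qquad \sum_{j=1}^m(5G_j+\ell_j)\leq18H .
\end{equation}
\end{lemma}

\begin{proof}
Write $h,w,S$ for $h_j,w_j,S_j$, and $h',w'$ for $h_{j+1},w_{j+1}$. By \eqref{eq:state},
$$
\nabla F_j(h')=\log\frac{h'}h+\nabla S(h'-h)+\frac18\log\frac{w'}w .
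$$
Expanding the definitions gives three identities:
\begin{align*}
\ip{\log(h'/h)}{\bar p-h'}&=\KL(\bar p\Vert h)-\KL(\bar p\Vert h')-\KL(h'\Vert h),\\
\ip{\nabla S(h'-h)}{\bar p-h'}&=S(\bar p-h)-S(\bar p-h')-S(h'-h),\\
\ip{\log(w'/w)}{\bar p-h'}&=\KL(\bar p\Vert w)-\KL(\bar p\Vert w')-\sum_xT(x),
\end{align*}
where $T=h'\log(w'/w)-(w'-w)$.

We claim that $T\geq|w'-w|/2$ at every point. Recall that $w'\log(w'/w)\geq w'-w$. Where $w'>w$, the anchor rule gives $h'=2w'$, so $T\geq w'-w$. Where $w'<w$, it gives $h'=w'/2$, so $T\geq(w-w')/2$. Where $w'=w$, we have $T=0$. This proves the claim.

Now apply \eqref{eq:vi} with $u=\bar p$, and use $S_{j+1}(z)=S(z)+G_j\ip{f_j}{z}^2/(4\alpha^2)$. We obtain
$$
\Psi_j-\Psi_{j+1}\geq G_j+\frac{\ell_j}{16}-\frac{G_j}{4\alpha^2}\ip{f_j}{\bar p-h'}^2-\frac{\alpha^2}{100}.
$$
Both $\bar p$ and $h'$ lie in $K_j$, so $|\ip{f_j}{\bar p-h'}|\leq2\tau$, and the first subtracted term is at most $G_j/2500$. Pinsker's inequality and \eqref{eq:b} give $G_j\geq2b_j^2\geq0.44\alpha^2$, so the second is at most $G_j/44$. Together they are less than $0.03\,G_j$.

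Summing over $j$ gives $\sum_j(0.97G_j+\ell_j/16)\leq\frac98H$, which implies both parts of \eqref{eq:budget}.
\end{proof}

\subsection{Global Utility Bounds}

We first check that the guarantee of PMW-Bernstein is preserved. The step size of~\cite{blb} reappears here as a parameter of the proof.

\begin{theorem}[Weighted energy bound]\label{thm:energy}
In every favorable run,
$$
\sum_{j=1}^m\frac{e_j^2}{v_j+e_j/2}\leq\frac83H .
$$
In particular, \eqref{eq:old} holds, and so do the $O(H/\alpha^2)$ and conditional $O((B+1)H/\alpha)$ update bounds derived from it.
\end{theorem}

\begin{proof}
Since $e_j>0$ and $h_j$ has full support, $v_j>0$. Let $g=\pm(f_j-\ip{f_j}{h_j})$, with the sign chosen so that $\ip{g}{h_{j+1}}=b_j$. Under $h_j$, the function $g$ is centered, is at most $1$, and has variance $v_j$. The variational formula for relative entropy and Bennett's moment bound give, for $\eta\geq0$,
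$$
G_j\geq\KL(h_{j+1}\Vert h_j)\geq\eta b_j-\log\mathbb E_{h_j}\ee^{\eta g}\geq\eta b_j-v_j(\ee^\eta-\eta-1).
$$
Take $\eta=\log(1+b_j/v_j)$, and use $\log(1+a)\geq2a/(2+a)$ for $a\geq0$. With \eqref{eq:b}, this yields
$$
G_j\geq(v_j+b_j)\log\Big(1+\frac{b_j}{v_j}\Big)-b_j\geq\frac{b_j^2}{2v_j+b_j}\geq0.44\,\frac{e_j^2}{v_j+e_j/2}.
$$
The result follows from \eqref{eq:budget}, because $1.16/0.44<8/3$.
\end{proof}

The next theorem is our main result.

\begin{theorem}[Spectral energy bound]\label{thm:main}
Consider a favorable run, and let $\calQ$ be any workload containing $f_1,\ldots,f_m$. Then
\begin{equation}\label{eq:main}
\frac m{21}\leq\sum_{j=1}^m\log\Big(1+\frac{e_j^2}{5\alpha^2}\Big)
\leq54\,d_\alpha(\calQ)\,H+6\int_\alpha^\infty d_\rho(\calQ)\,\frac{\dd\rho}\rho .
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from $e_j\geq\alpha/2$ and $\log(21/20)\geq1/21$. For the second, define
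$$
\Lambda(\pi,\nu)=\log\det\big(I+\alpha^{-2}A^{\top}A\big)=\sum_i\log\Big(1+\frac{\sigma_i^2}{\alpha^2}\Big),\qquad A=A(\pi,\nu).
$$
In the semidefinite order, $A^\top A$ is nondecreasing in $\pi$ and $AA^\top$ is nondecreasing in $\nu$. Hence $\Lambda$ is nondecreasing in both arguments. Multiplying $\pi$ or $\nu$ by a scalar multiplies each $\sigma_i^2$ by that scalar. It follows that
\begin{equation}\label{eq:three}
\sum_i\frac{\sigma_i^2}{\sigma_i^2+\rho^2}\leq3d_\rho(\calQ)\qquad\text{whenever }\|\pi\|_1\leq1\text{ and }\|\nu\|_1\leq3 .
\end{equation}

\emph{Step 1: auxiliary weights.} Start from $\pi_1=0$ and $\nu_1=w_1$. With $\mathbf 1_{f}$ denoting the unit mass on the query $f$, set
\begin{align*}
\pi_j^+&=\pi_j+G_j\mathbf 1_{f_j}, & \pi_{j+1}&=\frac{\pi_j^+}{1+G_j},\\
\nu_j^+&=\max\{\nu_j,w_{j+1}\}, & \nu_{j+1}&=w_{j+1}+\frac{\nu_j^+-w_{j+1}}{1+\ell_j}.
\end{align*}
By induction, $\|\pi_j\|_1\leq1$ and $\pi_j\leq\sum_{i<j}G_i\mathbf 1_{f_i}$. Also by induction, $\nu_j\geq w_j$ and $\|\nu_j-w_j\|_1\leq1$, because
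$$
0\leq\nu_j^+-w_{j+1}\leq(\nu_j-w_j)+|w_j-w_{j+1}| .
$$
Since $\|w_j\|_1\leq2$, we get $\|\nu_j\|_1\leq3$ and $\ell_j\leq4$. We will also use
\begin{equation}\label{eq:sandwich}
\tfrac12\max\{h_j,h_{j+1}\}\leq\max\{w_j,w_{j+1}\}\leq\nu_j^+\leq(1+\ell_j)\nu_{j+1}.
\end{equation}
Write $\Lambda_j=\Lambda(\pi_j,\nu_j)$, so that $\Lambda_1=0$.

\emph{Step 2: each update increases the determinant.} Fix $j$. Using coordinatewise operations on vectors, put
$$
z_q=\sqrt{\nu_j^+}\,q,\qquad
\psi=\frac{h_{j+1}-h_j}{\sqrt{\nu_j^+}},\qquad
P=I+\alpha^{-2}\sum_q\pi_j(q)z_qz_q^\top .
$$
Then $\log\det P=\Lambda(\pi_j,\nu_j^+)\geq\Lambda_j$ and $\ip{z_q}{\psi}=\ip{q}{h_{j+1}-h_j}$. By \eqref{eq:taylor} and \eqref{eq:sandwich}, $\|\psi\|_2^2\leq4\KL(h_{j+1}\Vert h_j)$. Together with $\pi_j\leq\sum_{i<j}G_i\mathbf 1_{f_i}$, this gives
$$
\psi^\top P\psi\leq4\KL(h_{j+1}\Vert h_j)+4S_j(h_{j+1}-h_j)=4G_j .
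$$
By Cauchy--Schwarz, $b_j^2=\ip{z_{f_j}}{\psi}^2\leq4G_j\,z_{f_j}^\top P^{-1}z_{f_j}$. The matrix determinant lemma and \eqref{eq:b} now give
\begin{equation}\label{eq:up}
\Lambda(\pi_j^+,\nu_j^+)=\log\det P+\log\Big(1+\frac{G_j}{\alpha^2}z_{f_j}^\top P^{-1}z_{f_j}\Big)
\geq\Lambda_j+\log\Big(1+\frac{e_j^2}{5\alpha^2}\Big).
\end{equation}

\emph{Step 3: the cost of rescaling.} Let $\theta=(1+G_j)(1+\ell_j)$. Since $\ell_j\leq4$, we have $\theta-1\leq5G_j+\ell_j$. Let $\sigma_i$ be the singular values of $A(\pi_{j+1},\nu_{j+1})$. By \eqref{eq:sandwich}, monotonicity, and \eqref{eq:three},
\begin{align}
\Lambda(\pi_j^+,\nu_j^+)&\leq\sum_i\log\Big(1+\frac{\theta\sigma_i^2}{\alpha^2}\Big)
=\Lambda_{j+1}+\sum_i\log\Big(1+(\theta-1)\frac{\sigma_i^2}{\sigma_i^2+\alpha^2}\Big)\notag\\
&\leq\Lambda_{j+1}+3d_\alpha(\calQ)\,(5G_j+\ell_j).\label{eq:down}
\end{align}

\emph{Step 4: summation.} Combining \eqref{eq:up}, \eqref{eq:down}, and \eqref{eq:budget} gives
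$$
\sum_{j=1}^m\log\Big(1+\frac{e_j^2}{5\alpha^2}\Big)\leq54\,d_\alpha(\calQ)H+\Lambda_{m+1}.
$$
Finally,
$$
\log\Big(1+\frac{\sigma^2}{\alpha^2}\Big)=2\int_\alpha^\infty\frac{\sigma^2}{\sigma^2+\rho^2}\,\frac{\dd\rho}\rho ,
$$
so \eqref{eq:three} bounds $\Lambda_{m+1}$ by the last term of \eqref{eq:main}.
\end{proof}

\begin{corollary}[General update regime]\label{cor:general}
In a favorable run, for every $d>0$ with $d_\alpha(\calQ)\leq d\leq\alpha^{-2}$,
$$
m\leq1134\,dH+63\,d\log\frac{\ee}{\alpha^2d}.
$$
\end{corollary}

\begin{proof}
For $\rho\geq\alpha$, Proposition~\ref{prop:dim}(a) gives $d_\rho\leq\min\{d,\rho^{-2}\}$. Splitting the integral in \eqref{eq:main} at $\rho=d^{-1/2}$ bounds it by $\frac d2\log(\ee/(\alpha^2d))$.
\end{proof}

\begin{corollary}[Fast regimes without a Bernstein condition]\label{cor:fast}
In a favorable run, the following bounds hold simultaneously.
\begin{enumerate}
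\item[(a)] $m=O(\operatorname{rank}(\calQ)\,(H+\log(\ee/\alpha)))$.
\item[(b)] $m=O(\gamma_2(\calQ)(1+H)/\alpha)$.
\item[(c)] $m=O((1+H)\,\alpha^{-2V/(V+1)})$ for Boolean queries of VC dimension at most $V$, where $V\geq1$.
\item[(d)] $m=O((1+H)/\alpha)$ for interval, monotone, and unimodal queries along a common ordering, which the mechanism need not know.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $d=\min\{\operatorname{rank}\calQ,\alpha^{-2}\}$ in Corollary~\ref{cor:general}. In the other cases, Proposition~\ref{prop:dim} gives $d_\rho\leq c\rho^{-\kappa}$ for all $\rho$, with $\kappa\geq1$. The integral in \eqref{eq:main} is then at most $c\alpha^{-\kappa}$.
\end{proof}

\subsection{Screening-Calibrated Update Bounds}\label{sec:calibrated}

\begin{corollary}[Guarantee for the complete mechanism]\label{cor:complete}
Let $\beta\in(0,1)$ and suppose that
$$
n\geq\frac{400\log(3k/\beta)}{\varepsilon_0\alpha}.
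$$
For every database and every adaptive analyst, with probability at least $1-\beta$, the run is favorable and every released answer is accurate within $\alpha$. On this event, all $k$ queries are answered if $C$ exceeds any one of the above bounds on $m$.
\end{corollary}

\begin{proof}
The mechanism uses at most $3k$ Laplace variables, each of scale at most $4/(n\varepsilon_0)$. With probability at least $1-3k\exp(-n\varepsilon_0\alpha/400)\geq1-\beta$, all of them have magnitude at most $\alpha/100$. In that case, the hypothesis has error at least $0.73\alpha$ on difficult rounds and at most $0.77\alpha$ on the others. This gives \eqref{eq:fav} and the accuracy claim. A favorable run can stop early only by reaching $C$ updates.
\end{proof}

\section{Optimality of the Update Bound}\label{sec:optimal}

We give two lower bounds. The first applies to each workload separately, and the second shows that Corollary~\ref{cor:general} is tight in its parameters. Neither uses privacy, and in both $p$ ranges over all of $\Delta(\calX)$.

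\subsection{A Lower Bound for Every Workload}

\begin{lemma}[Submatrix with large singular values]\label{lem:sub}
Let $t\geq1$ be an integer with $d_\rho(\calQ)\geq4t$. There are $2t$ queries of $\calQ$ and $2t$ points of $\calX$ whose matrix of values has at least $t+1$ singular values of size at least $t\rho/\ee$.
\end{lemma}

\begin{proof}
Take $\pi,\nu$ attaining $d_\rho(\calQ)$, and put $\lambda_i=\sigma_i^2/\rho^2$. Let $E_s$ be the $s$-th elementary symmetric polynomial of the $\lambda_i$. Since $\sum_i\lambda_i/(1+\lambda_i)\geq4t$, deleting any fewer than $2t$ of the $\lambda_i$ leaves a sum of at least $2t$. Hence, for $1\leq s\leq2t$,
$$
sE_s=\sum_{|U|=s-1}\Big(\prod_{i\in U}\lambda_i\Big)\sum_{i\notin U}\lambda_i\geq2tE_{s-1}.
$$
Thus $E_{2t}\geq E_t\geq1$.

For $I\subseteq\calQ$ and $J\subseteq\calX$, let $Q_{IJ}=(q(x))_{q\in I,x\in J}$ and $\omega(I,J)=\prod_{q\in I}\pi(q)\prod_{x\in J}\nu(x)$. The Cauchy--Binet formula gives
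$$
\rho^{2s}E_s=\sum_{|I|=|J|=s}\omega(I,J)\det(Q_{IJ})^2 .
$$
For $|I|=|J|=2t$, let $\Sigma(I,J)$ be the sum of the squares of all $t\times t$ minors of $Q_{IJ}$. The products of $t$ distinct coordinates of a probability vector sum to at most $1/t!$. Summing first over the rows and columns outside a given minor, we get
$$
(t!)^2\rho^{2t}\sum_{|I|=|J|=2t}\omega(I,J)\Sigma(I,J)\leq\rho^{4t}E_t\leq\rho^{4t}E_{2t}=\sum_{|I|=|J|=2t}\omega(I,J)\det(Q_{IJ})^2 .
$$
The right side is positive, so some nonsingular $Q_{IJ}$ satisfies $\det(Q_{IJ})^2\geq(t!)^2\rho^{2t}\Sigma(I,J)$. Let $s_1\geq\cdots\geq s_{2t}$ be its singular values. By Cauchy--Binet again, $\Sigma(I,J)\geq(s_1\cdots s_t)^2$. Therefore
$$
s_{t+1}^{\,t}\geq s_{t+1}\cdots s_{2t}\geq t!\,\rho^t\geq(t\rho/\ee)^t .
$$
\end{proof}

\begin{theorem}[Workload-wise lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that $\OPT_\alpha(\calQ)\geq c\,d_\alpha(\calQ)-1$ for every workload $\calQ$ and every $\alpha\in(0,1]$.
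\end{theorem}

\begin{proof}
Put $L=2^{18}$ and $t=\lfloor d_\alpha(\calQ)/(4L^2)\rfloor$. It suffices to show that $\OPT_\alpha(\calQ)>t/2$ when $t\geq1$. By Proposition~\ref{prop:dim}(a), Lemma~\ref{lem:sub} applies with $\rho=L\alpha$. Let $Y$ be the resulting $2t\times2t$ matrix. We ask its $2t$ queries and consider only distributions on its $2t$ points. Suppose that some scheme succeeds with $M\leq t/2$ measurements.

Let $g$ be a standard Gaussian vector in $\mathbb R^{2t}$, and put $\Gamma=\sum_xg(x)$. All coordinates of $g$ are positive with probability $4^{-t}$. On that event, let $p=g/\Gamma$. Conditionally on positivity, $\mathbb E\Gamma\leq2t$, so $\Gamma\leq6t$ with probability at least $2/3$. Hence, with conditional probability at least $1/3$, we have $\Gamma\leq6t$ and the output $\widehat a$ of the scheme is accurate.

By averaging, we can fix the coins of the scheme without lowering this probability. We can also fix in advance the replies to its $2t$ yes/no questions, at the cost of another factor $4^{-t}$. The result is a deterministic procedure that observes $\Gamma$ and at most $M$ further adaptively chosen linear functionals of $g$, and outputs $z=\Gamma\widehat a$. It outputs $0$ if the observations are not a possible transcript of the scheme. This procedure satisfies
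\begin{equation}\label{eq:success}
\Pr\big[\|Yg-z\|_2\leq6t\alpha\sqrt{2t}\,\big]\geq\tfrac13\,16^{-t}\geq48^{-t}.
\end{equation}

Condition on the observations, which fixes $z$. By rotation invariance and induction on their number, $g$ is now a standard Gaussian on an affine subspace of codimension at most $M+1$. Intersect the direction space of this subspace with the span of the top $t+1$ right singular vectors of $Y$. The intersection $\mathcal V$ has dimension $a\geq t-M\geq t/2$, and $\|Yu\|_2\geq(tL\alpha/\ee)\|u\|_2$ for $u\in\mathcal V$.

Condition also on the component of $g$ orthogonal to $\mathcal V$. Any two values of the remaining component that satisfy the inequality in \eqref{eq:success} are within distance
$$
\frac{12\ee\sqrt{2t}}{L}\leq\frac{24\ee\sqrt a}L
$$
of each other. The Gaussian density on $\mathcal V$ is at most $(2\pi)^{-a/2}$, and its unit ball has volume at most $(2\pi\ee/a)^{a/2}$. The probability in \eqref{eq:success} is therefore at most
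$$
\Big(\frac{24\ee^{3/2}}L\Big)^a\leq\Big(\frac{108}{2^{18}}\Big)^{t/2}<48^{-t},
$$
a contradiction.
\end{proof}

\begin{corollary}[Near-optimality on every workload]
With the uniform prior, every favorable run on queries from $\calQ$ satisfies
$$
m=O\big((1+\OPT_\alpha(\calQ))\log(N/\alpha)\big).
$$
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:general} with $H\leq\log N$ and $d=\max\{1,d_\alpha(\calQ)\}$, and then Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Tightness in the Parameters}

Consider any randomized rule that sees a query, predicts its answer, and then receives a measurement accurate within $\alpha/100$. An accurate mechanism built on this rule must take a measurement whenever the prediction is wrong by more than $\alpha$.

\begin{proposition}[Both terms are necessary]\label{prop:tight}
Let $H_0\geq1$ and $1\leq s\leq1/(64\alpha^2)$ be integers. There are a universe with uniform prior $r$ and a fixed query sequence with $d_\alpha\leq5s$ for which the following holds. For every rule, some $p$ with $\KL(p\Vert r)\leq H_0$ and some admissible measurements force an expected number
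$$
\Omega\Big(s\Big(H_0+\log\frac1{\alpha^2s}\Big)\Big)
$$
of errors larger than $\alpha$.
\end{proposition}

\begin{proof}
We give one construction for each term and use the one with the larger count. In both, $\calX=\{0,1\}^M$, and $p$ is a product distribution with $\Pr_p[x_i=1]=\frac12+\theta_i$ and $|\theta_i|\leq1/(2\sqrt s)$. Thus $\KL(p\Vert r)\leq4\sum_i\theta_i^2\leq M/s$.

For the first term, let $M=sH_0$, and choose $\theta_i=\pm1/(2\sqrt s)$ with independent uniform signs. Ask the queries $4\alpha\sqrt s\,x_i$ in turn and measure them exactly. Each query has two equally likely answers at distance $4\alpha$, independently of the past. The rule therefore errs at least $M/2$ times in expectation. Every query is within $2\alpha\sqrt s$ of a constant function, so $d_\alpha\leq1+4s$ by Proposition~\ref{prop:dim}(b).

For the second term, let $M=s$ and $c_l=8\alpha\sqrt s\cdot201^l$, and let $l^*\geq0$ be the largest index with $c_{l^*}\leq1$. With independent uniform signs $\chi_{il}$, put
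$$
\theta_i=\frac1{4\sqrt s}\sum_{l=0}^{l^*}\chi_{il}\,201^{-l}.
$$
Ask all queries $c_lx_i$ in order of increasing $l$. They have rank $s$, so $d_\alpha\leq s$. The answer to $c_lx_i$ is $c_l/2+2\alpha\sum_{l'}\chi_{il'}201^{l-l'}$. Let the measurement omit the terms with $l'>l$, whose total magnitude is at most $\alpha/100$. Then $\chi_{il}$ is independent of all earlier measurements, and flipping it changes the answer by $4\alpha$. The expected number of errors is at least $s(l^*+1)/2=\Omega(s\log(1/(\alpha^2s)))$.
\end{proof}

\section{Privacy--Utility Trade-off}\label{sec:tradeoff}

\subsection{Cutoff and Database Size}

The cutoff enters only through the noise scales. A curator with no information about the workload can take the largest $C$ that Corollary~\ref{cor:complete} permits for the given $n$. Suppose that the prior is uniform and that the queries turn out to satisfy $d_\alpha\leq d$, with $1\leq d\leq\alpha^{-2}$. For $\delta>0$, a database of size
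$$
n=O\left(\frac{\log(3k/\beta)}{\varepsilon\alpha}\sqrt{d\,\log\frac{\ee N}{\alpha^2d}\,\log\frac1\delta}\right)
$$
then suffices to answer all of them. At $d=\alpha^{-2}$ this is the usual PMW bound. For VC dimension $V$, Corollary~\ref{cor:fast} lowers the dependence on accuracy from $\alpha^{-2}$ to $\alpha^{-(2V+1)/(V+1)}$.

Our optimality claims concern the number of measurements and do not extend to $n$. For example, the mechanism of~\cite{nt} needs fewer records when $\gamma_2(\calQ)$ and $\alpha$ are small.

\subsection{Running Time}

\begin{proposition}
Let $r_{\min}=\min_xr(x)$. In a favorable run, each update can be computed with a number of arithmetic operations and logarithm evaluations that is polynomial in $N$, $1/r_{\min}$, and $1/\alpha$.
\end{proposition}

\begin{proof}
On $K_j$, every coordinate is at least $\tau r_{\min}/2$. Hence $\nabla F_j$ is Lipschitz there in the Euclidean norm, with constant at most
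$$
L_j=\frac{9}{4\tau r_{\min}}+\frac N{2\alpha^2}\sum_{i<j}G_i .
$$
By \eqref{eq:budget}, $\sum_iG_i\leq1.16\log(1/r_{\min})$, and by Theorem~\ref{thm:energy} the sum has $O(\alpha^{-2}\log(1/r_{\min}))$ terms.

Condition \eqref{eq:vi} says that the Frank--Wolfe duality gap is at most $\alpha^2/100$. For a convex function with $L_j$-Lipschitz gradient on a compact convex set of diameter at most $\sqrt2$, one of the first $T$ Frank--Wolfe iterates has gap $O(L_j/T)$~\cite[Theorem 2]{jaggi}. So $O(L_j/\alpha^2)$ iterations suffice. Each evaluates one gradient and solves one linear program over $K_j$. Since $K_j$ is a simplex cut by a slab, its $O(N^2)$ vertices can be enumerated.
\end{proof}

For the uniform prior, $1/r_{\min}=N$. Averaging any other prior with the uniform one ensures $1/r_{\min}\leq2N$ and increases $H$ by at most $\log2$.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with PMW-Bernstein}

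No sharper analysis of PMW-Bernstein could give our bounds. Its rule multiplies the hypothesis by $\exp(\pm\eta_jf_j)$ and normalizes, where $\eta_j=\log(1+e_j/v_j)$ for exact measurements.

\begin{proposition}[Exponential separation]
Let $N=3$, let $r$ be uniform, and let $p=(0.4,0.3,0.3)$. For small $\alpha$ and with no noise, some query sequence forces PMW-Bernstein to make $\Omega(1/\alpha^2)$ updates. PMW-Spectral makes $O(\log(1/\alpha))$ updates in every favorable run.
\end{proposition}

\begin{proof}
The second claim is Corollary~\ref{cor:fast}(a). For the first, the progress theorem of~\cite{blb} shows that $\KL(p\Vert h_j)$ does not increase. So all coordinates of $h_j$ stay above a constant $c_0>0$. As long as $\KL(p\Vert h_j)\geq H/2$, the total variation distance between $h_j$ and $p$ exceeds a constant $c_1>0$.

The queries with minimum $0$ and maximum $1$ form a connected hexagon, on which $\ip{q}{h_j-p}$ takes values above $c_1$ and below $-c_1$. If $2\alpha\leq c_1$, one of them has error exactly $2\alpha$, and we ask it. Its variance is at least $c_0/2$, so $\eta_j\leq4\alpha/c_0$. The potential decreases by
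$$
\eta_je_j-\log\mathbb E_{h_j}\exp\big(\pm\eta_j(f_j-\ip{f_j}{h_j})\big)\leq\eta_je_j\leq\frac{8\alpha^2}{c_0},
$$
by Jensen's inequality. It thus takes at least $c_0H/(16\alpha^2)$ updates to bring the potential below $H/2$.
\end{proof}

\subsection{Comparison with Surrogate Databases}

Suppose that every distribution is approximated within $\alpha$ on $\calQ$ by a database of $s$ records from its support, as with surrogates obtained by sampling or discrepancy halving. Take $t$ from the proof of Theorem~\ref{thm:lower}. If $s\leq t/2$, the number of such databases on $2t$ points is at most $\binom{2t+s}s\leq(5\ee)^{t/2}\leq4^t$. A scheme could then identify a surrogate with $2t$ yes/no questions and no measurement, which that proof excludes. Hence $d_\alpha(\calQ)=O(s)$.

For the uniform prior and $\alpha\geq1/N$, our count is therefore at most a constant times the $s\log N$ bound of the exponential-time approach. It can also be much smaller. On three points, any workload with a nonconstant Boolean query has $s=\Omega(1/\alpha)$, whereas our count is $O(\log(\ee/\alpha))$.

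\subsection{Informative Priors}

The proof of Lemma~\ref{lem:progress} uses the comparator $\bar p$ only through its membership in the sets $K_j$ and the value of $\Psi_1$. In all our upper bounds, $H$ may therefore be replaced by $\KL(p'\Vert r)$ for any distribution $p'$ that agrees with every $y_j$ within $\alpha/100$. This is useful when $p$ is sparse but is close, on the queries asked, to a population that the prior describes well.

\section{Conclusion}\label{sec:conclusion}

PMW-Spectral keeps the weighted energy bound of PMW-Bernstein and adds an update bound, $O(d(H+\log(\ee/(\alpha^2d))))$, that requires no relation between variance and error. The effective dimension $d$ also bounds from below the number of measurements that any scheme needs, so a single polynomial-time rule is within a logarithmic factor of optimal on every workload. The results are theoretical: we have not optimized the constants or evaluated the mechanism experimentally.

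\end{document}
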